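# Two-tiered Defeasible Obligation in Constrained Input/Output Logic: Faithful Embeddings and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent (2026) evaluates conditional obligations using two orderings on worlds, normality and ideality. He embeds a fragment of this framework into constrained input/output (I/O) logic: there are no normality conditionals, models are replete, and Hansson's operator replaces the two-tiered one. This paper embeds the two-tiered operator itself, with hard information and any coherent set of normality conditionals. For consistent theories and replete models, it is captured exactly by credulous output, and one code of polynomial size serves all queries. Skeptical output, which Parent uses, requires exponential size in the worst case under any translation that inserts the query into a fixed scheme. Without repleteness, a polynomial embedding exists for formulas with a bounded number of positively occurring obligations, whereas entailment of arbitrary formulas is PSPACE-complete.

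## 1 Introduction

A conditional obligation can be interpreted by ranking possible worlds, as in (Hansson 1969), or by detaching conclusions from a code of norms, as in input/output (I/O) logic (Makinson and van der Torre 2000; 2001). Horty (2014) doubted that the first method can cope with norms that have exceptions. Parent (2026) answers with a semantics that has two rankings. Normality conditionals rank worlds by the lexicographic method of (Lehmann 1995), and obligations rank them by the method of (Delgrande 2020). To evaluate $\bigcirc(x/a)$, one selects the most normal $a\wedge x$-worlds and the most normal $a\wedge\neg x$-worlds, and compares the two selections for ideality.

The main result of (Parent 2026), Th. 3 there, is a faithful embedding into constrained I/O logic (cIOL). It has three restrictions. The theory contains neither normality conditionals nor hard information. The operator is Hansson's, and for the two-tiered operator only one direction is obtained (Th. 4 there). Finally, models must be replete, that is, they must realize every consistent Boolean formula.

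This paper lifts these restrictions and determines the cost of doing so. As in (Parent 2026), the normality conditionals are assumed to be coherent.

- (i) For consistent theories and replete models, the two-tiered operator is faithfully embedded into credulous output (Th. 1). A single polynomial-size code, independent of the query, handles all the operators of the language (Th. 2). It also accommodates priorities among obligations.
- (ii) In the same setting, the theories for which the antecedent alone can serve as input are characterized (Th. 3). Schematic translations into skeptical output obey an unconditional exponential lower bound (Th. 4).
- (iii) Without repleteness, there is a faithful embedding whose size is exponential only in the number of positively occurring obligations (Th. 5).
- (iv) Entailment is classified exactly (Th. 6). For one obligation it is $\Sigma_2^p$-complete over replete models and $\Theta_2^p$-complete over all models. For arbitrary formulas it is $\Theta_3^p$-complete and PSPACE-complete, respectively.

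The results and the ideas behind them are given in §4 and §5. Full proofs are in the appendices.

## 2 Preliminaries

Two obstacles stand in the way of extending Parent's embedding.

### 2.1 The Weakening Problem

Say that a world *dominates* another if it is at least as good. In the two-tiered semantics, $\bigcirc(x/a)$ holds when some most normal $a\wedge x$-world is dominated by no most normal $a\wedge\neg x$-world. The worlds under comparison therefore change with $x$.

**Example 1** (Horty's asparagus). Let $s$ stand for being served asparagus and $f$ for eating with one's fingers. Take the obligations $\bigcirc\neg f$ and $\bigcirc(f/s)$, the second overriding the first, and the conditional $\top\Rightarrow\neg s$.

The most normal $f$-worlds satisfy $\neg s$ and so contain a violation, while the most normal $\neg f$-worlds contain none. Hence $\bigcirc\neg f$ holds. But $\bigcirc(\neg f\vee\neg s)$ fails, because an $s\wedge f$-world contains no violation and dominates every world.

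Such failures of weakening are known from (Jackson 1985). They matter here because the output of a code on a given input is closed under weakening. No code, run on one fixed input, returns exactly the unconditional obligations of Ex. 1.

### 2.2 Missing Worlds

The entailment relation defined in (Parent 2026) ranges over all models, replete or not. If the only norm is $\bigcirc p$, then $p$ is output on input $\top$, yet $\bigcirc p$ fails in a model with no $p$-world. More generally, making an obligation false may require adding dominating worlds, which may in turn require further ones. An embedding has to control this process.

## 3 Framework

The definitions of this section come from (Parent 2026), with two extensions that are pointed out below.

Lowercase letters $a,b,x,\dots$ denote Boolean formulas over an infinite supply of letters. The language $\mathcal L$ consists of the Boolean combinations of S5 formulas, normality conditionals $a\Rightarrow x$ and obligations $\bigcirc(x/a)$. We write $\bigcirc x$ for $\bigcirc(x/\top)$. A formula is *modal* if its main operator is $\Box$, $\Rightarrow$ or $\bigcirc$.

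A rule $r$ of either kind has a body $b(r)$, a head $h(r)$ and a materialization $\mathrm m(r)=b(r)\to h(r)$. The last notation extends to sets, which are read conjunctively inside formulas.

A *theory* is a pair $\Delta=(\Gamma,(\mathbf R^{\Rightarrow},\mathbf R^{\mathrm o}))$, with finite sets $\Gamma$ of S5 formulas, $\mathbf R^{\Rightarrow}$ of normality conditionals and $\mathbf R^{\mathrm o}$ of obligations. $P$ is the set of letters occurring in $\Delta$.

### 3.1 Normality

Put $\mathcal E_0=\mathbf R^{\Rightarrow}$ and
$$\mathcal E_{i+1}=\{r\in\mathbf R^{\Rightarrow}:\mathrm m(\mathcal E_i)\models\neg b(r)\}.$$

**Assumption 1** (Coherence). No non-empty $X\subseteq\mathbf R^{\Rightarrow}$ satisfies $\mathrm m(X)\models\bigwedge_{r\in X}\neg b(r)$.

The sets $\mathcal E_i$ then decrease to $\emptyset$. The *level* of $r$ is the last $i$ with $r\in\mathcal E_i$. The *profile* of a valuation $w$ lists, from the highest level down, how many rules $r$ of each level have $w\not\models\mathrm m(r)$. We put $u\succeq_N v$ iff the profile of $u$ is lexicographically at most that of $v$. This is a total preorder with finitely many classes.

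### 3.2 Ideality

For $r,r'\in\mathbf R^{\mathrm o}$, $r'$ *overrides* $r$, written $r'\triangleright r$, if three conditions hold:

- (i) the two heads, together with the alethic formulas in $\Gamma$, are inconsistent in S5;
- (ii) $b(r')\models b(r)$ and $b(r)\not\models b(r')$;
- (iii) $h(r)\wedge b(r')$ is consistent.

A valuation $w$ *violates* $r$ if it satisfies $b(r)\wedge\neg h(r)$ and falsifies $b(r')$ for all $r'\triangleright r$. With $V(w)$ the set of obligations that $w$ violates, $u\succeq_I v$ iff $V(u)\subseteq V(v)$. The strict parts of the two orderings are $\succ_N$ and $\succ_I$.

### 3.3 Entailment

Both orderings depend only on the values of the letters in $P$, and duplicate worlds affect no truth value. A *model* may thus be taken to be a non-empty set $W$ of valuations, called worlds. Write $\|a\|$ for the set of its $a$-worlds, and $\max_N$, $\max_I$ for the operations selecting maximal elements.

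**Definition 1** (Truth-conditions).

- $\Box\psi$ is true iff every world satisfies $\psi$.
- $a\Rightarrow x$ is true iff $\max_N\|a\|\subseteq\|x\|$.
- $\bigcirc(x/a)$ is true iff some $v\in\max_N\|a\wedge x\|$ is dominated by no member of $\max_N\|a\wedge\neg x\|$. Such a $v$ is a *witness*.

We also use an auxiliary Hanssonian operator, which is not part of $\mathcal L$. The formula $\bigcirc_{\mathrm H}(x/a)$ is true iff $\max_I(\max_N\|a\|)\subseteq\|x\|$; cf. (Boutilier 1994). Parent uses it only for $\mathbf R^{\Rightarrow}=\emptyset$, where $\max_N$ has no effect.

Repleteness must be relativized if it is to be compatible with hard information. Let $c$ be the conjunction of the Boolean $b$ with $\Box b\in\Gamma$.

**Definition 2** (Repleteness). A model is *replete* if all its worlds satisfy $c$, and every Boolean formula consistent with $c$ holds in one of them.

For $c=\top$ this is Parent's notion. We write $\Delta\mid\!\sim\varphi$ if, in every model, each world satisfying $\Gamma$ satisfies $\varphi$. Restricting to replete models gives $\Delta\mid\!\sim_{\mathrm r}\varphi$. Call $\Delta$ *consistent* if some world of some replete model satisfies $\Gamma$. An inconsistent theory entails everything under $\mid\!\sim_{\mathrm r}$.

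**Fact 1.** Let $W_c$ be the set of all valuations satisfying $c$. If $\Delta$ is consistent and $\chi$ is modal or Hanssonian, then $\Delta\mid\!\sim_{\mathrm r}\chi$ iff $\chi$ is true in $W_c$.

*Proof.* Restricted to the letters of $\Delta$ and $\chi$, the worlds of any replete model are exactly the assignments satisfying $c$. The truth value of $\chi$ does not depend on the world of evaluation. ∎

## 4 Embedding into Constrained I/O Logic

### 4.1 Basic Definitions

A *code* $N$ is a finite set of pairs $(b,y)$ of Boolean formulas, materialized as $b\to y$. The underlying operation is $out_4^+$, for which
$$out(H,d)=\{y:\{d\}\cup\mathrm m(H)\models y\}.$$
Given an input $d$ and a constraint $C$, $\mathit{maxf}(N,d,C)$ collects the maximal $H\subseteq N$ such that $out(H,d)$ is consistent with $C$. Their outputs form $\mathit{outf}(N,d,C)$. The credulous and skeptical outputs are
$$\mathit{join}(N,d)=\bigcup\mathit{outf}(N,d,d),\qquad \mathit{meet}(N,d)=\bigcap\mathit{outf}(N,d,d).$$
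An empty intersection contains every formula. Since a consistent subset of $N$ extends to a maximal one, we have:

**Fact 2.** $y\in\mathit{join}(N,d)$ iff, for some $H\subseteq N$, the formula $d\wedge\mathrm m(H)$ is consistent and entails $y$.

Parent's code $\mathbf R^{\mathrm o}_\triangleright$ contains, for each $r\in\mathbf R^{\mathrm o}$, the pair
$$r^\triangleright=\Bigl(b(r)\wedge\bigwedge_{r'\triangleright r}\neg b(r'),\ h(r)\Bigr).$$
By construction, $r\in V(w)$ iff $w\not\models\mathrm m(r^\triangleright)$ (Parent 2026, Lem. 1). Let $S(w)$ be the set of pairs in this code whose materialization holds at $w$. Then
$$u\succeq_I v\quad\text{iff}\quad u\models\mathrm m(S(v)).\tag{1}$$

We use the standard fact that "at most $j$ of these $n$ formulas are true" has a Boolean formula of polynomial size, constructible in polynomial time by carry-save addition (Wegener 1987). A translation is called *polynomial* if it is computable in polynomial time with an NP oracle. Parent's translation is polynomial in this sense, the oracle serving to compute $\triangleright$.

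### 4.2 Embedding

The weakening problem is solved by letting the input depend on the consequent. For a tuple $\vec n$ indexed by the levels, let $\mathrm{Le}(\vec n)$ say that the profile is at most $\vec n$ in every coordinate.

**Definition 3** (Normal part). If $c\wedge b$ is inconsistent, $\nu(b)=\bot$. Otherwise $\nu(b)=c\wedge b\wedge\mathrm{Le}(\vec n)$, where $\vec n$ is the lexicographically least tuple making this formula consistent.

The coordinates of $\vec n$ can be found one after another by satisfiability tests, so $\nu$ is polynomial.

**Theorem 1** (Faithfulness, two-tiered truth-conditions). *Let $\Delta$ be consistent. Then:*

- *(i) $\Delta\mid\!\sim_{\mathrm r}\bigcirc(x/a)$ iff $x\in\mathit{join}\bigl(\mathbf R^{\mathrm o}_\triangleright,\ \nu(a\wedge x)\vee\nu(a\wedge\neg x)\bigr)$;*
- *(ii) $\Delta\mid\!\sim_{\mathrm r}\bigcirc_{\mathrm H}(x/a)$ iff $x\in\mathit{meet}\bigl(\mathbf R^{\mathrm o}_\triangleright,\nu(a)\bigr)$.*

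When $\mathbf R^{\Rightarrow}=\emptyset$ and $c=\top$, both inputs are equivalent to $a$. Part (ii) then gives Parent's Th. 3. Part (i) gives his Th. 4, because the meet is included in the join for consistent inputs.

**Example 2.** In Ex. 1 the code is, up to equivalence, $\{(\neg s,\neg f),(s,f)\}$. For $x=\neg f$ the input is equivalent to $\neg s$, and $x$ is detached. For $x=\neg f\vee\neg s$ it is equivalent to $\neg s\vee(s\wedge f)$. An $s\wedge f$-valuation satisfies this input and both norms, so $x$ is not output.

### 4.3 A Single Code for All Queries

In Th. 1, the reasoning about normality is done outside cIOL and must be repeated for each query. It can be moved into the code.

For $i=1,2,3$, let $b^i$ be $b$ rewritten in an $i$-th fresh copy of the vocabulary, and put $b^0=b$. Take three more fresh letters $e,o,q$. A valuation $t$ of the enlarged vocabulary consists of four ordinary valuations $t_0,\dots,t_3$ and values for $e,o,q$.

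Let $\mathrm{Nor}^{ij}$ be a formula over $P^i\cup P^j$ expressing $t_i\succeq_N t_j$. The counting formulas of §4.1 yield one of polynomial size.

**Definition 4** (Uniform code). $N_\Delta$ consists of the following pairs:

- (N1) $(\top,l)$, for each literal $l$ over $P^1\cup P^2\cup\{e\}$;
- (N2) $(e\wedge\neg\mathrm{Nor}^{02},\ q)$;
- (N3) $(o\wedge\mathrm{Nor}^{13}\wedge(b\to y)^1\wedge b,\ y)$, for each $(b,y)\in\mathbf R^{\mathrm o}_\triangleright$.

With $\hat a=c\wedge a$, the inputs are
$$\begin{aligned}
\iota_{\bigcirc}(a,x)&=\hat a\wedge(q\to x)\wedge o\wedge(\hat a\wedge x)^1\wedge\bigl(e\to(\hat a\wedge\neg x)^2\bigr)\wedge(\hat a\wedge x)^3,\\
\iota_{\Rightarrow}(a,x)&=(q\to x)\wedge\neg o\wedge(e\to\hat a^2).
\end{aligned}$$

Intuitively, a choice from (N1) fixes a candidate witness $t_1$ and a standard of normality $t_2$. The pair (N2) sets aside the $\neg x$-worlds that fall below the standard. The pairs (N3) demand compliance with every obligation that the candidate does not violate. They are in force for all values of $t_3$ only if the candidate is most normal.

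**Theorem 2** (Uniform faithfulness). *Let $\Delta$ be consistent. The code $N_\Delta$ is polynomial and has at most $|\mathbf R^{\mathrm o}|+4|P|+3$ pairs. For all $a$ and $x$:*

- *(i) $\Delta\mid\!\sim_{\mathrm r}\bigcirc(x/a)$ iff $x\in\mathit{join}(N_\Delta,\iota_\bigcirc(a,x))$;*
- *(ii) $\Delta\mid\!\sim_{\mathrm r}a\Rightarrow x$ iff $(\hat a\to x)\in\mathit{join}(N_\Delta,\iota_\Rightarrow(a,x))$.*

The code does not depend on the query, and the translation of the query does not depend on the rules.

The theorem suffices to decide any $\varphi\in\mathcal L$, since $\Box b$ is equivalent to $\neg b\Rightarrow\bot$. Working from the inside out, replace each modal subformula of $\bigwedge\Gamma\to\varphi$ by its truth value, at the cost of one I/O query each. If $b$ is the resulting Boolean formula, a last query tests $\Box b$.

Parent names priorities among obligations as a direction for further work. Given a strict partial order $>$ on $\mathbf R^{\mathrm o}$, one option is to put $u\succeq_I v$ iff each member of $V(u)\setminus V(v)$ lies below some member of $V(v)\setminus V(u)$. This is a strict version of the Brass lifting used in (Parent 2011).

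**Corollary 1** (Priorities). *Th. 2 holds for this ideality relation, provided the body of the (N3) pair for each $r$ receives the extra conjunct*
$$\bigwedge_{r'>r}\bigl(\mathrm m(r'^\triangleright)\to\mathrm m(r'^\triangleright)^1\bigr).$$

**Remark 1** (Other output operations). Th. 1 and 2 transfer to all eight operations $out_i$ and $out_i^+$ of (Makinson and van der Torre 2000). Replace each pair $(b,y)$ by $(\top,b\to y)$, and each output formula $z$ by $d\to z$, where $d$ is the input. On such a code $H$, the operation $out_i$ returns the consequences of $\mathrm m(H)$, and $out_i^+$ those of $d\wedge\mathrm m(H)$. So the maxfamilies correspond and the answers are unchanged.

## 5 Limits of the Embedding

### 5.1 The Choice of Input

Th. 1 departs from Parent's translation by changing the input and by using the join. The next result says exactly when each change can be avoided.

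Call $\Delta$ *aligned* if $z\succ_N u$ implies $z\succeq_I u$ for all $z,u\in W_c$. A code $N$ is a *literal join translation* of $\Delta$ if, for all $x$ and all $a$ consistent with $c$,
$$\Delta\mid\!\sim_{\mathrm r}\bigcirc(x/a)\quad\text{iff}\quad x\in\mathit{join}(N,c\wedge a).$$
*Literal meet translations* are defined likewise.

**Theorem 3** (Literal translations). *Let $\Delta$ be consistent.*

- *(i) $\Delta$ has a literal join translation iff it is aligned.*
- *(ii) $\Delta$ has a literal meet translation iff it is aligned and $\succeq_I$ is total on $W_c$.*

*In both cases, if any code works then $\mathbf R^{\mathrm o}_\triangleright$ does.*

The theory of Ex. 1 is not aligned, since a $\neg s\wedge f$-world is more normal than an $s\wedge f$-world but worse.

### 5.2 The Choice of Join

One might hope to keep the meet by using auxiliary letters and copies, as in Th. 2. The following notion covers such attempts.

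**Definition 5** (Scheme). Let $Q$ be a finite set of letters. A *scheme* for $Q$ with $s$ norms and $k\ge1$ copies consists of:

- a list $N$ of $s$ pairs and three formulas $I,C,O$, all built from arbitrary letters and placeholders $\xi_1,\dots,\xi_k$;
- substitutions $\sigma_1,\dots,\sigma_k$ mapping $Q$ to Boolean formulas without placeholders.

For $x$ over $Q$, the instance at $x$ replaces each $\xi_i$ by $\sigma_i(x)$. The scheme *skeptically accepts* $x$ if $O\in\bigcap\mathit{outf}(N,I,C)$ holds in that instance.

The formulas of a scheme may be arbitrarily long. The query may occur in the norms, the input, the constraint and the output.

Let $\Delta_n$ be the theory with $\Gamma=\mathbf R^{\Rightarrow}=\emptyset$ and $\mathbf R^{\mathrm o}=\{\bigcirc p_i,\bigcirc\neg p_i:1\le i\le n\}$.

**Theorem 4** (Exponential cost of the meet). *Suppose a scheme for $\{p_1,\dots,p_{2n}\}$, with $s$ norms and $k$ copies, skeptically accepts exactly those $x$ for which $\Delta_n\mid\!\sim_{\mathrm r}\bigcirc x$. Then*
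$$s+(4n+2)k\ \ge\ 2^n.$$

No complexity-theoretic assumption is involved. With the join, $2n$ norms and one copy suffice, by Th. 1.

### 5.3 Dropping Repleteness

Write formulas using $\neg,\wedge,\vee$ as the only Boolean connectives. An obligation *occurs positively* in $\varphi$ if one of its occurrences lies under an even number of negations.

**Theorem 5** (Faithfulness without repleteness). *Let $\Delta$ be any theory and $\varphi\in\mathcal L$. Suppose that $k$ obligations occur positively in $\varphi$, and that $\Gamma\cup\{\varphi\}$ has $\ell$ modal subformulas.*

- *(i) If $\Delta\mid\!\sim\varphi$ fails, it fails in a model with at most $(2\ell+1)\,3^{1+k/3}$ worlds.*
- *(ii) With an NP oracle, one can compute in time polynomial in $|\Delta|+|\varphi|+2^k$ a code $N$ and a formula $\varphi^*$ such that*
$$\Delta\mid\!\sim\varphi\quad\text{iff}\quad\varphi^*\in\mathit{meet}(N,\top)\quad\text{iff}\quad\varphi^*\in\mathit{join}(N,\top).$$

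The embedding is polynomial when $k$ is bounded, or even logarithmic. The growth rate $3^{k/3}$ in (i) cannot be lowered (Rem. 2 in App. C).

### 5.4 Complexity

Recall that $\Theta^p_{i+1}$ is polynomial time with logarithmically many queries to a $\Sigma_i^p$ oracle.

**Theorem 6** (Complexity). *With the theory part of the input, entailment is complete for the following classes. Each lower bound holds with $\mathbf R^{\Rightarrow}=\emptyset$.*

| | One obligation | Arbitrary formula |
|---|---|---|
| Replete models | $\Sigma_2^p$ | $\Theta_3^p$ |
| All models | $\Theta_2^p$ | PSPACE |

Membership in the join is in $\Sigma_2^p$, and membership in the meet is in $\Pi_2^p$, as one sees by guessing an element of the maxfamily; cf. (Sun and Robaldo 2017).

Two consequences follow, unless the polynomial hierarchy collapses. No polynomial translation, schematic or not, can replace the join by the meet in Th. 1(i). And no polynomial-time procedure with access to join and meet queries decides $\mid\!\sim$ on all of $\mathcal L$.

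## 6 Related and Future Work

The closest work is (Parent 2026), to which the framework and the code $\mathbf R^{\mathrm o}_\triangleright$ are due. The one complexity result there is a $\Pi_2^p$ upper bound for the Hanssonian fragment. Without normality, Th. 1(i) is an instance of the known correspondence between orderings and premise sets (Lewis 1981), applied to the conflict-tolerant obligation of (van Fraassen 1973); see also (Hansen 2005). The additions here are the treatment of normality, its compilation into a fixed code, the treatment of non-replete models, and the limits established in §5.

Several techniques are borrowed. Fixing a letter by two opposite defaults, as in (N1), is familiar from (de Kleer and Konolige 1989) and from hardness proofs for default logic (Gottlob 1992). Lem. 2 is the limit lemma of (Håstad, Jukna, and Pudlák 1995), and Th. 4 is akin to the oracle separation of $\Sigma_2^p$ from $\Pi_2^p$ (Baker and Selman 1979). Cadoli et al. (2000) compare the succinctness of credulous and skeptical reasoning under complexity assumptions. The computation of levels in App. D follows ideas of (Eiter and Lukasiewicz 2000). The tree encoding of quantified formulas goes back to (Ladner 1977). Small models for conditional logics are studied in (Friedman and Halpern 1994). There the ordering of a model may be rebuilt, whereas here it is dictated by the valuations.

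Th. 2 puts two-tiered entailment into a form accepted by reasoners for cIOL, such as that of (Steen 2026). Its practical performance remains to be tested. It is also open whether Th. 4 holds for output operations that do not reduce to classical consequence, and whether the priorities of Cor. 1 validate suitable versions of Parent's postulates.

## A Proof of Th. 1 and 2

By Fact 1 we work in $W_c$, whose worlds are all the valuations satisfying $c$.

**Lemma 1.** *The valuations satisfying $\nu(b)$ are exactly the members of $\max_N\|b\|$.*

*Proof.* This is clear if $c\wedge b$ is inconsistent. Otherwise let $\vec n$ be as in Def. 3. If $\vec n'$ is the profile of a $b$-world, then $c\wedge b\wedge\mathrm{Le}(\vec n')$ is consistent, so $\vec n'$ is lexicographically at least $\vec n$. A valuation satisfying $\nu(b)$ is a $b$-world whose profile is coordinatewise at most $\vec n$, and hence equal to $\vec n$. Such a valuation exists. So $\vec n$ is the least profile of a $b$-world, and $\nu(b)$ defines the $b$-worlds with that profile. ∎

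*Proof of Th. 1.* (i) Put $d=\nu(a\wedge x)\vee\nu(a\wedge\neg x)$. By Lem. 1, $d\wedge x$ defines $\max_N\|a\wedge x\|$, and $d\wedge\neg x$ defines $\max_N\|a\wedge\neg x\|$.

Left-to-right. Let $v$ be a witness and $H=S(v)$. Then $v\models d\wedge\mathrm m(H)$. By (1), a valuation satisfying $d\wedge\mathrm m(H)\wedge\neg x$ would be a most normal $a\wedge\neg x$-world dominating $v$. There is none, so Fact 2 applies.

Right-to-left. Take $H$ as in Fact 2, and $v\models d\wedge\mathrm m(H)$. Then $v\models x$, so $v\in\max_N\|a\wedge x\|$. Since $H\subseteq S(v)$, a most normal $a\wedge\neg x$-world dominating $v$ would satisfy $d\wedge\mathrm m(H)\wedge\neg x$. This is impossible, so $v$ is a witness.

(ii) Put $d=\nu(a)$. The members of $\mathit{maxf}(\mathbf R^{\mathrm o}_\triangleright,d,d)$ are the maximal sets among the $S(w)$ with $w\models d$. By (1), a valuation thus belongs to $\max_I\|d\|$ iff it satisfies $d\wedge\mathrm m(H)$ for some member $H$. So $x$ is in the meet iff $\max_I\|d\|\subseteq\|x\|$. Lem. 1 concludes. ∎

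*Proof of Th. 2.* The size bound is immediate. By (1), the materializations of (N3) jointly say:

> (∗) if $o$ is true and $t_1\succeq_N t_3$, then $t_0\succeq_I t_1$.

We use Fact 2 throughout.

(i) Left-to-right. Let $v$ be a witness. If there is an $a\wedge\neg x$-world, let $z$ be a most normal one and make $e$ true. Otherwise let $z=v$ and make $e$ false. Let $H$ contain (N2), (N3), and the pairs in (N1) that describe $v$ on $P^1$, $z$ on $P^2$, and the value of $e$. The valuation $(v,v,z,v)$, with $o$ and $q$ true, satisfies $\iota_\bigcirc\wedge\mathrm m(H)$.

Suppose some $t$ satisfies $\iota_\bigcirc\wedge\mathrm m(H)\wedge\neg x$. Then $t_0$ is an $a\wedge\neg x$-world, so $e$ was made true. Also $q$ is false, so (N2) gives $t_0\succeq_N t_2$. Since $t_2$ agrees with $z$ on $P$, we get $t_0\in\max_N\|a\wedge\neg x\|$. Next, $t_1$ agrees with $v$ on $P$, and $t_3$ is an $a\wedge x$-world, so $t_1\succeq_N t_3$. By (∗), $t_0$ dominates $v$, a contradiction.

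Right-to-left. Suppose $\iota_\bigcirc\wedge\mathrm m(H)$ is satisfied by $t$ and entails $x$, while $\bigcirc(x/a)$ is false. As $t_1$ is an $a\wedge x$-world, we can choose $v\in\max_N\|a\wedge x\|$. We take $v=t_1$ if $t_1$ is in this set. Some $u\in\max_N\|a\wedge\neg x\|$ dominates $v$.

Consider $t'=(u,t_1,t_2,v)$, with $q$ false and $e,o$ as in $t$. It satisfies $\iota_\bigcirc$ and the (N1) pairs in $H$. It satisfies (N2): if $e$ is true, then $t_2$ is an $a\wedge\neg x$-world, so $u\succeq_N t_2$. It satisfies (∗): either $v=t_1$ and $u\succeq_I t_1$, or $v\succ_N t_1$. So $t'$ satisfies $\iota_\bigcirc\wedge\mathrm m(H)\wedge\neg x$, a contradiction.

(ii) Left-to-right. If there is no $a$-world, then $\hat a\to x$ is a tautology and $H=\emptyset$ works, the input being satisfied when $e,o,q$ are false. Otherwise take $z\in\max_N\|a\|$. Let $H$ contain (N2), $(\top,e)$ and the pairs describing $z$ on $P^2$. For consistency, take $t_0=t_2=z$, with $e$ true and $o,q$ false. A valuation $t$ satisfying $\iota_\Rightarrow\wedge\mathrm m(H)\wedge\hat a\wedge\neg x$ makes $q$ false, so $t_0\succeq_N z$ by (N2). Then $t_0$ is a most normal $a$-world falsifying $x$, contrary to $a\Rightarrow x$.

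Right-to-left. Let $t\models\iota_\Rightarrow\wedge\mathrm m(H)$, and suppose $u\in\max_N\|a\|$ falsifies $x$. Replace $t_0$ by $u$ and make $q$ false. The input and the (N1) pairs in $H$ remain satisfied. (N2) holds because $u\succeq_N t_2$ when $e$ is true, and (N3) holds because $o$ is false. So $\iota_\Rightarrow\wedge\mathrm m(H)$ does not entail $\hat a\to x$. ∎

*Proof of Cor. 1.* Assume $o\wedge\mathrm{Nor}^{13}$. The new pair for $r$ then fails iff $r\in V(t_0)\setminus V(t_1)$ and no $r'>r$ lies in $V(t_1)\setminus V(t_0)$. So the new pairs jointly say (∗) for the prioritized relation. Besides (∗), the proofs of Fact 1 and Th. 2 use only that $\succeq_I$ is reflexive and depends on the letters in $P$ alone. ∎

## B Proof of Th. 3 and 4

*Proof of Th. 3.* Sufficiency. If $\Delta$ is aligned, each member of a set $X\subseteq W_c$ is dominated by a member of $\max_N X$. By transitivity, $\bigcirc(x/a)$ is then false iff every $a\wedge x$-world is dominated by some $a\wedge\neg x$-world. So deleting $\mathbf R^{\Rightarrow}$ does not change its truth value. After that deletion, Th. 1(i) applies with an input equivalent to $c\wedge a$. If $\succeq_I$ is also total, the sets $S(w)$ with $w\in W_c$ form a chain. The maxfamily is then a singleton, so meet and join coincide.

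Necessity. We first note a property shared by join and meet:

> (†) if $x\models a'\models a$, the formula $a$ is consistent, and $x$ is output on input $a$, then $x$ is output on input $a'$.

For the join, if $a\wedge\mathrm m(H)$ entails $x$, then it is equivalent to $a'\wedge\mathrm m(H)$. For the meet, extend any $H'\in\mathit{maxf}(N,a',a')$ to some $H\in\mathit{maxf}(N,a,a)$. Then $a\wedge\mathrm m(H)$ is consistent and entails $x$, and hence $a'$. By maximality $H=H'$, so $a'\wedge\mathrm m(H')\models x$.

For $w\in W_c$, let $\delta_w$ be the conjunction of the literals over $P$ true at $w$. It entails $c$. Suppose $z\succ_N u$ and $z\not\succeq_I u$. Take a letter $p\notin P$, and put
$$x=\delta_u\wedge p,\qquad a'=\delta_u,\qquad a=\delta_u\vee\delta_z.$$
The most normal $a\wedge\neg x$-worlds are the $\delta_z$-worlds, so $\bigcirc(x/a)$ is true. The $\delta_u\wedge\neg p$-worlds dominate the $x$-worlds, so $\bigcirc(x/a')$ is false. By (†), there is no literal translation of either kind.

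Finally, suppose $u,v\in W_c$ are incomparable under $\succeq_I$, and put $a=\delta_u\vee\delta_v$. Both $\bigcirc(\delta_u/a)$ and $\bigcirc(\delta_v/a)$ are true. But $\delta_u\wedge\delta_v$ is inconsistent, while the meet on a consistent input is consistent. ∎

**Lemma 2** (Håstad, Jukna, and Pudlák). *Let $\mathcal F$ be a family of more than $k^L$ subsets of a finite set, each of size $L$, where $k\ge 1$. There is a set $Z$ with $|Z|<L$ such that, on any $k$ or fewer points, $Z$ agrees with some member of $\mathcal F$.*

*Proof.* Take a largest $Z$ that is included in more than $k^{L-|Z|}$ members. The empty set qualifies, and no set of size $L$ or more does. Each point outside $Z$ lies in at most $k^{L-|Z|-1}$ of the members including $Z$. So for any $k$ or fewer such points, some member includes $Z$ and avoids them all. ∎

*Proof of Th. 4.* Put $L=2^n$. The $4^n$ assignments to $p_1,\dots,p_{2n}$, called *points*, fall into $L$ blocks of size $L$ according to their values on $p_1,\dots,p_n$. No rule of $\Delta_n$ is overridden, and one point dominates another iff they share a block. For a set $Y$ of points, let $x_Y$ be false exactly on $Y$. Then $\bigcirc x_Y$ fails iff $Y$ meets every block.

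A valuation $t$ of the letters of the scheme determines $k$ points, the $i$-th of which gives each $p$ the value of $\sigma_i(p)$ at $t$. Say that $t$ *reads* these points. For fixed $t$, the truth values of the formulas in the instance at $x_Y$ depend only on which of these points lie in $Y$.

Identify sets of norms with sets of positions in the list $N$. The scheme rejects $x_Y$ iff there are $H\subseteq\{1,\dots,s\}$ and valuations $t,t'$ such that, in the instance at $x_Y$:

- (a) $t\models I\wedge C\wedge\mathrm m(H)$;
- (b) $t'\models I\wedge\mathrm m(H)\wedge\neg O$;
- (c) for each $j\notin H$, no valuation satisfies $I\wedge C\wedge\mathrm m(H\cup\{j\})$.

There are $L^L$ sets $Y$ with exactly one point in each block, and all are rejected. For each, choose $H,t,t'$. Label $Y$ with $H$, with the list of the $2k$ points read by $t$ and $t'$, and with their membership in $Y$. The number of labels is at most
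$$2^s(2\cdot4^n)^{2k}=2^{s+(4n+2)k}.$$

Suppose $s+(4n+2)k<L$. Then there are fewer than $2^L$ labels, and $k<L/2$. So some label is shared by a family $\mathcal F$ of more than $(L/2)^L>k^L$ sets. Take $Z$ from Lem. 2, and the $H,t,t'$ chosen for some $Y_0\in\mathcal F$.

On the points read by $t$, the set $Z$ agrees with a member of $\mathcal F$, and hence with $Y_0$, since the label is shared. The same holds for $t'$. Thus (a) and (b) hold at $x_Z$. A valuation refuting (c) at $x_Z$ reads at most $k$ points, so it would refute (c) for some member of $\mathcal F$, with the same $H$. Thus (c) holds too, and $x_Z$ is rejected.

But $|Z|<L$, so $Z$ misses a block and $\bigcirc x_Z$ is entailed. This is a contradiction. ∎

## C Proof of Th. 5

Fix a model $W$ and subsets $Y_1,\dots,Y_k$ of it. For $Z\subseteq W$, put $T(Z)=\{j:Z\cap Y_j\ne\emptyset\}$. Let ${\uparrow}w$ be the set of worlds dominating $w$. Call $B\subseteq W$ *saturated* if $T(B\cap{\uparrow}w)=T({\uparrow}w)$ for all $w\in B$. Unions of saturated sets are saturated.

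**Lemma 3.** *Let $Z\subseteq W$ be upward closed under $\succeq_I$, with $|T(Z)|=n$. There is a saturated $B\subseteq Z$ with $T(B)=T(Z)$ and $|B|\le G(n)$, where $G(n)=3^{1+n/3}-3$.*

*Proof.* Note that $G(0)=0$, and $G(i+1)\ge G(i)+1$ for $i\ge0$. We argue by induction on $n$. For $n=0$, take $B=\emptyset$.

Let $n\geq1$. Call a world a *peak* if it is $\succeq_I$-maximal in some $Y_j$. There are finitely many violation sets and $Z$ is upward closed, so $Z$ contains a maximal element of $Y_j$ for each $j\in T(Z)$. Choose a minimal set of peaks $u_1,\dots,u_g\in Z$ such that the sets $T({\uparrow}u_i)$ cover $T(Z)$. By minimality, each of these sets contains an index found in none of the others. Hence $|T({\uparrow}u_i)|\le n-g+1$.

The set $Z_i=\{w:w\succ_I u_i\}$ is upward closed. The set $J_i=T({\uparrow}u_i)\setminus T(Z_i)$ is non-empty, because $u_i$ is a peak. Apply the induction hypothesis to $Z_i$. To the resulting set, add one world of $Y_j\cap{\uparrow}u_i$ for each $j\in J_i$, and call the outcome $B_i$.

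The added worlds are exactly as good as $u_i$, and $T(B_i)=T({\uparrow}u_i)$. So $B_i$ is saturated, and
$$|B_i|\le|J_i|+G(n-g+1-|J_i|)\le1+G(n-g).$$

Put $B=\bigcup_iB_i$. If $g=1$, then $|B|\le1+G(n-1)\le G(n)$. If $g\ge2$, we use the inequality $g\le3^{g/3}$, valid for all positive integers, to get
$$|B|\le g\cdot3^{1+(n-g)/3}-2g\le3^{1+n/3}-4\le G(n).$$
∎

*Proof of Th. 5.* (i) Let $w_0\in W$ satisfy $\Gamma$ and falsify $\varphi$. For each subformula $\gamma$ of the form $a\Rightarrow x$ or $\bigcirc(x/a)$, put $X_\gamma=\max_N\|a\wedge x\|$ and $Y_\gamma=\max_N\|a\wedge\neg x\|$. A *core* consists of:

- the world $w_0$;
- for each false subformula $\Box\psi$ of $\Gamma\cup\{\varphi\}$, a world falsifying $\psi$;
- for each $\gamma$, worlds $w^+_\gamma\in X_\gamma$ and $w^-_\gamma\in Y_\gamma$, each left undefined if its set is empty. If $\gamma$ is a true obligation, $w_\gamma^+$ is chosen to be a witness.

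A core has at most $2\ell+1$ worlds. Consider any $W'\subseteq W$ that includes it. By induction, the S5 subformulas keep their truth values at the worlds of $W'$. Since $\succeq_N$ is total, $X_\gamma$ and $Y_\gamma$ are replaced by their intersections with $W'$. So true obligations remain true. Normality conditionals keep their values as well, since for such a $\gamma$:

> (‡) $\gamma$ is true iff $w_\gamma^-$ is undefined, or both worlds are defined and $w^+_\gamma\succ_N w^-_\gamma$.

Let $Y_1,\dots,Y_k$ be the sets $Y_\gamma$ for the obligations occurring positively. For each core world $w$, apply Lem. 3 to ${\uparrow}w$ and add $w$ to the result. This gives a saturated set of at most $3^{1+k/3}$ worlds. Let $W'$ be the union of these sets.

Suppose $\gamma$ occurs positively and is false in $W$. Each world of $X_\gamma\cap W'$ is dominated by one in $Y_\gamma$, and hence, by saturation, by one in $Y_\gamma\cap W'$. So $\gamma$ is false in $W'$. The only possible change is therefore that an obligation with no positive occurrence becomes true. Thus $w_0$ still satisfies $\Gamma$ and falsifies $\varphi$.

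(ii) Let $K$ be the integer part of the bound in (i). Take $K$ copies of the vocabulary, and a fresh letter $q_\chi$ for each modal subformula $\chi$. Let $\psi^{[i]}$ result from $\psi$ by replacing its maximal modal subformulas by their letters, and its remaining letters by their $i$-th copies.

Let $D_\chi$ state the truth-condition of $\chi$, with quantifiers over worlds written as conjunctions and disjunctions over the copies. For instance, $D_{\Box\psi}=\bigwedge_{i\le K}\psi^{[i]}$. Normality is expressed as in §4.3, and ideality by (1). At most three quantifiers are nested, so these formulas have size polynomial in $K+|\Delta|+|\varphi|$.

Let $N$ contain all pairs $(D_\chi,q_\chi)$ and $(\neg D_\chi,\neg q_\chi)$, and put $\varphi^*=(\bigwedge\Gamma\to\varphi)^{[1]}$. Each assignment to the copies describes a model with at most $K$ worlds, and every such model is so described. The assignment extends in exactly one way to a valuation satisfying $\mathrm m(N)$, namely by giving each $q_\chi$ the truth value of $\chi$ in that model. By (i), $\Delta\mid\!\sim\varphi$ iff $\mathrm m(N)\models\varphi^*$. As $\mathrm m(N)$ is consistent, the maxfamily on input $\top$ is $\{N\}$. ∎

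**Remark 2** (Optimality). Let $k=3n$. Take letters $p_{ij}$ for $1\le i\le n$ and $1\le j\le3$, with obligations $\bigcirc p_{ij}$ and no normality conditionals. Let $E_i$ say that each of the first $i$ rows has exactly one true letter, and the other rows have none. Put $\Gamma=\{\Diamond E_0\}$ and
$$\varphi=\bigvee_{i,j}\bigcirc\bigl(E_{i-1}\,/\,E_{i-1}\vee(E_i\wedge p_{ij})\bigr).$$
This formula is false iff every $E_{i-1}$-pattern present in the model has all three of its extensions present. So countermodels exist, and each has at least $3^{k/3}$ worlds, while $\ell=k+1$.

## D Proof of Th. 6

We use one standard fact. Evaluating a Boolean combination of instances of a $\Sigma_i^p$-complete problem is $\Theta_{i+1}^p$-hard. Indeed, a machine asking logarithmically many queries has polynomially many possible answer sequences, and it accepts iff one of the accepting sequences is correct.

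### D.1 Replete Models

*Upper bounds.* With an NP oracle one computes $\triangleright$, the levels and $\nu$. One can also evaluate $a\Rightarrow x$ in $W_c$ by Lem. 1, evaluate $\Box$-formulas from the inside out, and thereby test whether $\Delta$ is consistent. By Th. 1 and Fact 2, an obligation is verified by guessing $H$ and making two more oracle calls. This gives membership in $\Sigma_2^p$.

For an arbitrary $\varphi$, binary search with a $\Sigma_2^p$ oracle finds how many of its obligations are true in $W_c$. A last $\Sigma_2^p$ query guesses and verifies that many, so that the others must be false. It then evaluates the remaining modal subformulas and checks that $\bigwedge\Gamma\to\varphi$ holds throughout $W_c$. This gives membership in $\Theta_3^p$.

*Lower bounds.* For Boolean $\psi$, we have $\Delta_n\mid\!\sim_{\mathrm r}\bigcirc\psi$ iff some assignment to $p_1,\dots,p_n$ makes $\psi$ true for all values of its other letters. This problem is $\Sigma_2^p$-hard. After renaming letters, a Boolean combination of its instances becomes the same combination of obligations over a single $\Delta_n$. This gives $\Theta_3^p$-hardness.

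### D.2 All Models, One Obligation

*Upper bound.* The relation $\triangleright$ is determined by polynomially many satisfiability questions that can be listed in advance. All are in NP, including those for S5 (Ladner 1977). Binary search finds the number of positive answers.

Call $\rho:\mathbf R^{\Rightarrow}\to\{0,\dots,|\mathbf R^{\Rightarrow}|\}$ *admissible* if each $b(r)$ is consistent with $\mathrm m(\{r':\rho(r')\ge\rho(r)\})$. This is an NP property, and the level function has it.

For any admissible $\rho$ we have $\rho\ge i$ on $\mathcal E_i$, by induction on $i$. For the induction step, suppose $r\in\mathcal E_{i+1}$ and $\rho(r)\le i$. Then $\mathcal E_i\subseteq\{r':\rho(r')\ge\rho(r)\}$, so $b(r)$ is consistent with $\mathrm m(\mathcal E_i)$, a contradiction. The level function is thus the unique admissible function of least sum. Binary search finds that sum.

A last NP query guesses the positive answers and the level function, with certificates and with the right totals. It also guesses a countermodel of the size given by Th. 5(i), and checks it.

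*Lower bound.* Take Boolean formulas $\psi_1,\dots,\psi_n$ and $\beta(q_1,\dots,q_n)$, with $n\ge1$. The question is whether $\beta$ holds when each $q_i$ records whether $\psi_i$ is satisfiable. Assume that the letters $g,p_i,q_i$ do not occur in the $\psi_j$. Let $\mathbf R^{\mathrm o}$ contain, for each $i$,
$$\bigcirc p_i,\qquad\bigcirc q_i,\qquad r_i=\bigcirc(\neg p_i/g\vee\neg\psi_i),\qquad r_i'=\bigcirc(\neg q_i\vee\psi_i/g).$$
Let $d$ say that $g$ is true and all letters of the $\psi_j$ are false. Put
$$x=d\wedge\bigwedge_i(p_i\wedge q_i),\qquad y=d\wedge\neg\beta\wedge\bigwedge_i(p_i\leftrightarrow\neg q_i),\qquad\Gamma=\{\Diamond x\}.$$

As $x$ is consistent, clause (i) of §3.2 reduces to propositional inconsistency of the heads. By clause (ii), $r_i\triangleright\bigcirc p_i$ iff $\psi_i$ is satisfiable. By clause (i), $r_i'\triangleright\bigcirc q_i$ iff $\psi_i$ is unsatisfiable. There is no other overriding.

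Let $v\models x$ and $u\models y$. Any $r_i$ or $r_i'$ violated by $u$ is violated by $v$, and $v$ violates no $\bigcirc p_i$ or $\bigcirc q_i$. So $u$ dominates $v$ iff $u$ violates no $\bigcirc p_i$ or $\bigcirc q_i$. This holds iff the values of the $q_i$ at $u$ record satisfiability correctly.

If $\beta$ is false on the correct values, such a $u$ exists, and $\{u,v\}$ is a countermodel to $\bigcirc(x/x\vee y)$. Otherwise every $x$-world is a witness, and $\Gamma$ guarantees that there is one. So $\Delta\mid\!\sim\bigcirc(x/x\vee y)$ iff the answer is yes.

### D.3 All Models, Arbitrary Formulas

*Upper bound.* Restrict valuations to the letters of $\Delta$ and $\varphi$, and compute $\triangleright$ and the levels. Guess truth values for the modal subformulas, and valuations to serve as a core (App. C). Reading modal subformulas by their guessed values, check the following:

- $w_0$ satisfies $\Gamma$ and falsifies $\varphi$;
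- the valuation chosen for each false $\Box\psi$ falsifies $\psi$;
- $w_\gamma^+\models a\wedge x$ and $w_\gamma^-\models a\wedge\neg x$ when defined, where $a$ and $x$ are the body and head of $\gamma$;
- (‡) holds for normality conditionals, and $w_\gamma^+$ is defined for true obligations.

Let $U$ be the set of valuations $u$ meeting these conditions, for all $\psi$ and $\gamma$:

- $u\models\psi$ if $\Box\psi$ is guessed true;
- if $u\models a\wedge x$, then $w^+_\gamma$ is defined and $w_\gamma^+\succeq_N u$, and likewise for $a\wedge\neg x$ and $w_\gamma^-$;
- if $\gamma$ is an obligation guessed true, $u\models a\wedge\neg x$ and $u\succeq_N w_\gamma^-$, then $u\not\succeq_I w_\gamma^+$.

For each obligation $\gamma$ guessed false, let $X_\gamma$ contain the $u\in U$ with $u\models a\wedge x$ and $u\succeq_N w_\gamma^+$. Define $Y_\gamma$ likewise from $a\wedge\neg x$ and $w_\gamma^-$. Call $W\subseteq U$ *closed* if, for each such $\gamma$, every member of $W\cap X_\gamma$ is dominated by a member of $W\cap Y_\gamma$.

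A countermodel is a closed set for the guess given by its own truth values and core. Conversely, in a closed set that includes the core, all guessed values are correct, so that set is a countermodel. Closed sets are preserved by unions. It therefore suffices to test whether the core lies in the largest closed set $W^*$.

We claim that $v\in W^*$ iff there is a set $A\subseteq U$ of at most $\ell+1$ valuations such that:

- $v\in A$, and all members of $A$ have violation set $V(v)$;
- whenever $A$ meets $X_\gamma$, either $A$ meets $Y_\gamma$, or some $u\in W^*\cap Y_\gamma$ has $V(u)\subsetneq V(v)$.

If $A$ exists, then $W^*\cup A$ is closed, so $v\in W^*$. If $v\in W^*$, form $A$ from $v$ and, for each $\gamma$ for which there is one, a member of $W^*\cap Y_\gamma$ with violation set $V(v)$. The second condition then holds because $W^*$ is closed.

The claim gives a recursive test for membership in $W^*$. Its depth is at most $|\mathbf R^{\mathrm o}|+1$, and each call enumerates $A$ and $u$ in polynomial space. The initial guesses can be enumerated in polynomial space too.

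*Lower bound.* Let $\Phi=\forall y_1\exists z_1\cdots\forall y_n\exists z_n\,\psi$ be a closed quantified Boolean formula. For each variable $p$, add a letter $\bar p$ and the obligations $\bigcirc p$ and $\bigcirc\bar p$. None is overridden, so $u$ dominates $v$ iff each of these letters true at $v$ is true at $u$.

Let $E_i$ say that exactly one of $p,\bar p$ holds for each of the first $2i$ variables, and that neither holds for the others. Conjoin $\psi$ to $E_n$. An $E_i$-world represents a position after $i$ rounds of the evaluation game, and domination between such worlds is extension of positions. Put $\Gamma=\{\Diamond E_0\}$ and
$$\varphi=\bigvee_{i=1}^n\ \bigvee_{l\in\{y_i,\bar y_i\}}\bigcirc\bigl(E_{i-1}\,/\,E_{i-1}\vee(E_i\wedge l)\bigr).$$

A model satisfies $\Gamma$ and falsifies $\varphi$ iff it contains the initial position and, for each of its non-final positions, a reply to both universal moves. Final positions satisfy $\psi$ by definition. Such a model supplies a winning strategy for the existential player. Conversely, the positions reached by a winning strategy form such a model. Hence $\Delta\mid\!\sim\varphi$ iff $\Phi$ is false, which is a PSPACE-hard question. ∎
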